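\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[authoryear,round]{natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\N}{\mathbb N}
\newcommand{\Q}{\mathbb Q}
\newcommand{\1}{\mathbf 1}
\newcommand{\cP}{\mathcal P}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}
\DeclareMathOperator{\var}{var}

\title{Prime factors and the memory of a log-linear count process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider counts $X_t=\lfloor\sigma_tY_t\rfloor$ with
$\ln\sigma_t=a\ln\sigma_{t-1}+b\ln(X_{t-1}+1)+c\ln t$.
We study the boundary case $a=1$, $-1\le b<0$, for a fixed initial scale, a regular innovation density
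and a trend $t^\theta$ with $\theta=c/|b|>1$. Without rounding the process is geometrically mixing, and for $b=-1$
it is $1$-dependent. With rounding it is not even strongly mixing: the observations up to time~$k$ are remembered
for a time of order $k^{1+\theta}/\ln k$. We find the limit of the $\beta$-mixing coefficients on this scale,
including the constant. The memory is carried by the prime factors of the counts.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Motivation and description of the problem}
\label{S1}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\citet{LN25} model strongly trending counts by rounding a scale family. In the log-linear version of their model,
whose recursion goes back to \citet{FT11},
\begin{equation}
\label{model}
X_t=\lfloor\sigma_tY_t\rfloor\quad(t\in\N_0),\qquad
\ln\sigma_t=a\ln\sigma_{t-1}+b\ln(X_{t-1}+1)+c\ln t\quad(t\in\N),
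\end{equation}
where $Y_0,Y_1,\ldots$ are independent copies of a positive random variable~$Y$. The counts grow like~$t^\theta$ with
$\theta=c/(1-a-b)$. Under a contraction condition, Leucht and Neumann prove geometric $\beta$-mixing
and a central limit theorem for an estimator of the trend. Their mixing bound contains the factor $1/(1-a)$
and their limit variance the factor $(1-a)^2$. Both formulas single out the value $a=1$, which their
assumptions exclude. We ask what happens to the memory of the process there.

For $a=1$ and $-1\le b<0$ the model is stable and has a simple meaning. The recursion becomes
\begin{equation}
\label{ec}
\sigma_t=\sigma_{t-1}\Big(\frac{t^\theta}{X_{t-1}+1}\Big)^{|b|},
\end{equation}
so the scale is corrected by the ratio of a target to the last observation.

It is tempting to answer the question by ignoring the rounding, whose relative size is only of order~$t^{-\theta}$.
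If $X_t+1$ is replaced by $\sigma_tY_t$, then $\ln\sigma_t$ is a trend plus an AR(1) process with coefficient
$a+b\in[0,1)$, and each observation is a function of two consecutive scales. For a smooth density of~$Y$
this gives geometric $\beta$-mixing; cf.~\citet{Mok88}. For $b=-1$ the observations are even
$1$-dependent, since then $\sigma_tY_t=t^\theta Y_t/Y_{t-1}$.

We show that this answer is wrong. For a fixed $\sigma_0$, a regular density and $\theta>1$, the count process
needs a time of order $k^{1+\theta}/\ln k$ to forget $X_0,\ldots,X_k$. A stronger trend thus makes the rounding
error smaller and the memory longer. We determine the mixing coefficients up to an error which tends to zero
as $k\to\infty$, uniformly in the lag.

The mixing results for GARCH-type count processes that we know of require the recursion to be
contractive in the state, which here means $|a|<1$; see \citet{Neu11}, \citet{DN19}, \citet{DLN22},
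\citet{Tru23} and \citet{DNT23}. Recently, \citet{LZ26} treated the autoregressive unit root of
softplus INGARCH models, the analogue of $a+b=1$. They show that geometric mixing fails and give polynomial
upper bounds, again under contraction in the state. Our boundary is instead a unit root of the moving average part.
The idea that a state driven by discrete variables can encode the past is due to \citet{And84} and, for count
processes, \citet[Remark~3]{Neu11}. In the latter example only the hidden intensity fails to be mixing, whereas
here it is the observed process. On the arithmetic side, \citet{Pip05} studied the information lost when two
random integers are multiplied, and \citet{BBMS23} studied prime multiplicities in multiplicative random walks.
We are not aware of earlier work which connects such questions with mixing coefficients.

Section~\ref{S2} contains the main result and Section~\ref{S3} a short consequence for trend estimation.
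The main result is proved in Section~\ref{S4} and the two propositions in Section~\ref{S5}.
Section~\ref{S6} supplies the technical lemmas.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Mixing coefficients of the count process}
\label{S2}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

For random elements $U$ and $V$ let $\beta(U,V)\in[0,1]$ be the total variation distance between their joint law and
the product of their marginal laws. The coefficients of absolute regularity at time~$k$ are
\[
\beta^X(k,n)=\beta\big((X_0,\ldots,X_k),(X_{k+n},X_{k+n+1},\ldots)\big).
\]
Likewise, $\alpha^X(k,n)\le1/4$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over events $A$ and $B$ determined by
these two vectors. The process is absolutely regular if $\sup_k\beta^X(k,n)\to0$ and strongly mixing if
$\sup_k\alpha^X(k,n)\to0$. We impose the following conditions.
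\begin{itemize}
\item[(A1)] $a=1$, $-1\le b<0$, $\theta=c/|b|>1$, and $\sigma_0>0$ is non-random.
\item[(A2)] $Y$ has a positive, continuously differentiable density $p$ on $(0,\infty)$ with
\[
\int_0^\infty|p'(y)|\,dy<\infty,\qquad\int_0^\infty\frac{y^2p'(y)^2}{p(y)}\,dy<\infty .
\]
Moreover, $EY^m<\infty$ for all $m>0$, and $EY^{rb}<\infty$ for some $r\in(1,2]$.
\end{itemize}

Let us first explain informally where the memory comes from. Put $N_t=X_t+1$ and $\Pi_t=N_0\cdots N_{t-1}$.
By \eqref{ec},
\begin{equation}
\label{prod}
\sigma_t=\sigma_0\,(t!)^c\,\Pi_t^{\,b}.
\end{equation}
Since $a=1$, a wrong guess of $\sigma_{k+n}$ is never forgotten by the recursion. It can therefore be detected
from the later observations, and so these determine the integer $\Pi_{k+n}$. The size of this integer says
almost nothing about $X_0,\ldots,X_k$, but its factorization does. A large prime factor~$q$ of an early count adds one to the
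multiplicity of~$q$ in $\Pi_{k+n}$. The counts in the gap add noise with variance about $n/q$. The squared
signal-to-noise ratios therefore sum to $n^{-1}\sum_{t\le k}S(N_t)$, where $S(N)$ is the sum of the prime factors of~$N$,
counted with multiplicity. \citet{AE77} proved that
\begin{equation}
\label{AE}
\sum_{N\le x}S(N)\sim\frac{\pi^2}{12}\,\frac{x^2}{\ln x}\qquad(x\to\infty).
\end{equation}
This leads to the time scale
\[
D_k=\frac{\pi^2}{6}\,\frac{m_\infty}{\theta(\theta+1)}\,\frac{k^{\theta+1}}{\ln k},\qquad\text{where}\quad
m_\infty=\lim_{t\to\infty}\frac{EX_t}{t^\theta}=EY\prod_{j=0}^\infty E\big[Y^{b(1+b)^j}\big].
\]
Let $\Phi$ be the standard normal distribution function. Then $\Psi(\lambda)=2\Phi(\sqrt\lambda/2)-1$ is the total
variation distance between $\mathcal N(0,\lambda)$ and $\mathcal N(\lambda,\lambda)$.

\begin{thm}
\label{T1}
Suppose that \eqref{model}, (A1) and (A2) hold. Then
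\[
\sup_{n\in\N}\Big|\beta^X(k,n)-\Psi\big(D_k/n\big)\Big|\longrightarrow0\qquad\text{as }k\to\infty .
\]
\end{thm}

The argument above yields a test, and hence the lower bound. Most of the work goes into showing that no other feature
of $\Pi_{k+n}$ is more informative. The obstacle is that changing a prime factor of one count changes all
later scales for good. We compensate each such change almost exactly by exchanging small factors of the following
counts. This allows us to extract independent fair dice from the process, in the spirit of the Bernoulli part
decomposition of \citet{Min73} and \citet{McD79}.

The next result describes which mixing properties are lost and which remain.

\begin{prop}
\label{P1}
Under the conditions of Theorem~\ref{T1} the following statements hold.
\begin{itemize}
\item[(i)] For every $n\in\N$, $\sup_k\beta^X(k,n)=1$ and $\sup_k\alpha^X(k,n)=1/4$.
\item[(ii)] For every fixed $k$, $\beta^X(k,n)\to0$ as $n\to\infty$. In particular, the tail $\sigma$-algebra is trivial.
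\item[(iii)] For all $\varepsilon\in(0,1)$ and $H>1$,
\[
\beta\big((X_0,\ldots,X_k),\,(X_t)_{k+k^\varepsilon\le t\le k^H}\big)\longrightarrow0\qquad\text{as }k\to\infty .
\]
\end{itemize}
\end{prop}

Thus, after a gap of length $k^\varepsilon$, every window of polynomial length is asymptotically independent of the past,
while the entire future is asymptotically as dependent on it as possible.

\begin{rem}
If $b>-1$, the last condition in (A2) is automatic because $p$ is bounded. Then (A2) covers the exponential and
half-normal innovations used by \citet{LN25}. Log-normal distributions, and chi-square distributions with at least three
degrees of freedom, satisfy (A2) for all $b\in[-1,0)$.
\end{rem}

\begin{rem}
We use that $\sigma_0$ is fixed and that there are no random covariates in order to pass from $\sigma_t$ to $\Pi_t$
in \eqref{prod}. The condition $\theta>1$ ensures, among other things, that the relevant primes rarely divide two
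of the early counts. We make no claim for $\theta\le1$.
\end{rem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A consequence for trend estimation}
\label{S3}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\citet{LN25} estimate the trend exponent by
\[
\widehat\theta_n=\sum_{t=1}^n\ln(t)\ln(X_t+1)\Big/\sum_{t=1}^n(\ln t)^2 .
\]
They deduce from mixing that $\sqrt n\ln(n)(\widehat\theta_n-E\widehat\theta_n)$ is asymptotically normal with
variance $\var(\ln Y)(1-a)^2/(1-a-b)^2$. For $a=1$ this expression vanishes, and Proposition~\ref{P1}(i) rules out
an argument based on strong mixing. The estimator nevertheless behaves as it would for an overdifferenced real-valued
series. The rate improves and the limit is in general not normal.

\begin{prop}
\label{P2}
Under the conditions of Theorem~\ref{T1},
\[
n\ln(n)\big(\widehat\theta_n-E\widehat\theta_n\big)\dto\sum_{j=0}^\infty(1+b)^j\big(\ln Y_j-E\ln Y\big).
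\]
\end{prop}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem~\ref{T1}}
\label{S4}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

From now on we assume (A1) and (A2), and we also refer to the $N_t$ as counts. The letter $q$ denotes a prime,
$v_q(N)$ is its multiplicity in~$N$, and $\tau(N)$ is the number of divisors of~$N$. We use the classical bound
$\tau(N)=N^{o(1)}$. For a signed measure, $\|\cdot\|$ is the total mass of its variation, so that the total variation
distance of two laws is half the norm of their difference.

Let $Q_\sigma$ be the law of $\lfloor\sigma Y\rfloor+1$, and let $P_{s,\sigma}$ and $E_{s,\sigma}$ refer to the process
started at time $s$ with $\sigma_s=\sigma$. We put
\[
x_t=(t+1)^\theta,\qquad\xi_t=\ln(\sigma_t/x_t),\qquad\phi=1+b,\qquad\omega(s,\sigma)=x_s^{-1}+\sigma^{-1},
\]
so that $\sigma_{t+1}=\sigma_t(N_t/x_t)^b$. We compare $\xi_t$ with the AR(1) process given by $\xi_0^\circ=\xi_0$ and
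$\xi^\circ_{t+1}=\phi\,\xi_t^\circ+b\ln Y_t$.

The coefficient $\beta^X(k,n)$ is non-increasing in~$n$, and $\Psi$ increases continuously from $0$ to~$1$.
It is therefore enough to prove that
\begin{equation}
\label{goal}
\beta^X(k,n)\to\Psi(\lambda)\qquad\text{if }k\to\infty\text{ and }D_k/n\to\lambda\in(0,\infty).
\end{equation}
We fix such a sequence $n=n_k\asymp k^{\theta+1}/\ln k$ and an integer $J\ge1$. We also fix constants
\[
\kappa=\min\{1,\theta-1\}/4,\qquad0<\gamma\le\kappa(r-1)/100,\qquad H\ge3(\theta+1).
\]
Let $z$ be the power of two in $[k^\gamma,2k^\gamma)$, and put
\[
\delta=k^{-H},\qquad\ell=\lceil(\ln k)^2\rceil,\qquad L_0=\lceil z^{3/2}\rceil,\qquad L_1=\lceil z^{7/4}\rceil .
\]
Constants $C$ may depend on the model and on $\lambda,J,\gamma,H$, and $k$ is always sufficiently large.

\begin{lem}
\label{L.red}
$\Pi_s$ is almost surely equal to a function of $(X_t)_{t\ge s}$, and $\beta^X(k,n)=\beta(\Pi_{k+1},\Pi_{k+n})$.
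\end{lem}

\begin{proof}
For $t\ge s$ the difference $\xi_t-\xi_s$ is a function of $N_s,\ldots,N_{t-1}$. Lemma~\ref{A.state}(ii) and the law of
large numbers for $(\xi_t^\circ)$ give
\[
\frac1T\sum_{t=s}^{s+T-1}(\xi_t-\xi_s)\longrightarrow-E\ln Y-\xi_s\qquad\text{in probability as }T\to\infty .
\]
Together with \eqref{prod} this proves the first claim. Hence $(X_t)_{t\ge k+n}$ and $(\Pi_t)_{t\ge k+n}$ generate the same
$\sigma$-algebra up to null sets. So do $(X_t)_{t\le k}$ and $(\Pi_t)_{t\le k+1}$. The second claim follows because $(\Pi_t)$
is a Markov chain.
\end{proof}

We work with $J+1$ copies of the process, indexed by $j=0,\ldots,J$, which are independent up to time~$k$.
Let $A_j=\Pi^{(j)}_{k+1}$, $V_q=v_q(A_0\cdots A_J)$ and $\Delta=\sum_qqV_q(V_q-1)$.
An integer $N\le k^{\theta+\kappa}$ has at most one prime factor above $k^{\theta-\kappa}$, counted with multiplicity.
If there is one, we call it the \emph{marker} of~$N$ and denote it by $\psi(N)$. In all other cases, including
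$N>k^{\theta+\kappa}$, we put $\psi(N)=0$.

\begin{lem}
\label{L.mark}
We have
\[
\sum_{t\le k}E\big[S(N_t)-\psi(N_t)\big]=O\big(k^{\theta+1-\kappa(r-1)}\big),\qquad
\frac1{D_k}\sum_{t\le k}\psi(N_t)\stackrel{P}{\longrightarrow}1,\qquad\Delta=O_P(k^2\ln k).
\]
\end{lem}

\begin{proof}
Since $S(N)\le N$,
\[
0\le S(N)-\psi(N)\le N\,\1(N>k^{\theta+\kappa})+\sum_{q\le k^{\theta-\kappa}}q\,v_q(N).
\]
Lemma~\ref{A.state}(i) gives $EN_t^r\le Ck^{\theta r}$ for $t\le k$. By Lemma~\ref{A.step}(iii), conditionally on the past,
$v_q(N_t)$ has mean at most $C/q$ and $v_q(N_t)(v_q(N_t)-1)$ has mean at most $C/q^2$. The first claim follows.
We also obtain $EV_q(V_q-1)\le Ck^2/q^2$. With probability tending to one, all counts up to time $2k$ are at most
$k^{\theta+2}$. Summation over $q\le k^{\theta+2}$ thus proves the third claim.

Let $g$ be the function in Lemma~\ref{A.step}(iv). The variables $g(\sigma_t)\ln(x_t)/x_t$ are bounded by
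$C(1+e^{\xi_t})$. By Lemma~\ref{A.state} they are uniformly integrable and converge in distribution to
$(\pi^2/6)\,EY\,e^{\xi_\infty}$. Hence $ES(N_t)\sim(\pi^2/6)\,m_\infty t^\theta/(\theta\ln t)$, and so
$\sum_{t\le k}E\psi(N_t)\sim D_k$. Lemma~\ref{A.state}(iii), applied to $\psi/k^{\theta+\kappa}$, shows that $\sum_{t\le k}\psi(N_t)$
differs from its mean by $O_P(k^{\theta+\kappa+1/2})=o_P(D_k)$.
\end{proof}

\begin{lem}
\label{L.low}
$\liminf_{k\to\infty}\beta^X(k,n)\ge\Psi(\lambda)$.
\end{lem}

\begin{proof}
Take $J=1$ and continue the two copies independently. Let $\cP$ be the set of markers of $N_0^{(0)},\ldots,N_k^{(0)}$ and
let $\Sigma=\sum_{q\in\cP}q$. Then $|\cP|\le k+1$, and $\Sigma/n\to\lambda$ in probability by Lemma~\ref{L.mark}.
For $j=0,1$ define
\begin{align*}
T_j&=\frac1n\sum_{q\in\cP}\big(q\,v_q(\Pi^{(j)}_{k+n})-(n-1)\big)\\
&=\frac1n\sum_{q\in\cP}q\,v_q(A_j)+\frac1n\sum_{t=k+1}^{k+n-1}\sum_{q\in\cP}\big(q\,v_q(N^{(j)}_t)-1\big).
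\end{align*}
By Lemma~\ref{L.red}, $\beta^X(k,n)\ge P(T_0>\lambda/2)-P(T_1>\lambda/2)$.
The first term in the last line differs by at most $\Delta/n=o_P(1)$ from $\Sigma/n$ if $j=0$, and from $0$ if $j=1$.
It suffices to show that the second term converges in distribution to $\mathcal N(0,\lambda)$ in both cases.

We drop the index $j$. Replacing $v_q(N_t)$ by $\1(q\mid N_t)$ causes an error whose conditional mean, given~$\cP$, is at most
$C\sum_{q\in\cP}1/q\le Ck^{1-\theta+\kappa}\to0$. Put $G_t=\sum_{q\in\cP}q\,\1(q\mid N_t)$, and let $E_t$ and $\var_t$ be
conditional on both copies up to time $t-1$. Lemma~\ref{A.step}(ii) and~(iii), applied to products of at most three primes, give
\begin{gather*}
\big|E_tG_t-|\cP|\big|\le C\Sigma/\sigma_t,\qquad\big|\var_t(G_t)-(\Sigma-|\cP|)\big|\le C\Sigma^2/\sigma_t,\\
E_tG_t^3\le C\big(k^{\theta+\kappa}\Sigma+|\cP|\Sigma+|\cP|^3\big)=o_P(n^2).
\end{gather*}
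Moreover, $\sum_{t>k}E\sigma_t^{-1}\le Ck^{1-\theta}\to0$. Hence, in probability,
\[
\frac1n\sum_t\big(E_tG_t-|\cP|\big)\to0,\qquad\frac1{n^2}\sum_t\var_t(G_t)\to\lambda,\qquad\frac1{n^3}\sum_tE_tG_t^3\to0 .
\]
The martingale central limit theorem \citep[Corollary~3.1]{HH80} completes the proof.
\end{proof}

We turn to the upper bound. A \emph{letter} is a number $(m+1)/m$ or $m/(m+1)$ with an integer $m\in[z,2z)$.
A \emph{word} of length~$h$ is a product of $h$ letters. The next lemma says that a factor of a count can be exchanged
for another one of about the same size. For $u,L\in\N$ let $Z_u=\#\{t\in[s,s+L)\colon u\mid N_t\}$, and define the measure
\[
\nu^{u,L}_{s,\sigma}=\frac uL\,E_{s,\sigma}\big[Z_u\,\1(N_s\cdots N_{s+L-1}/u\in\cdot\,)\big].
\]

\begin{lem}
\label{L.exch}
\begin{itemize}
\item[(i)] The total mass of $\nu^{u,L}_{s,\sigma}$ differs from $1$ by at most $Cu\,\omega(s,\sigma)$.
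If $|\ln(\sigma/\sigma')|\le\epsilon$ and $|\ln(u/u')|\le\epsilon$ with $\epsilon\le1$, then
\[
\big\|\nu^{u,L}_{s,\sigma}-\nu^{u',L}_{s,\sigma'}\big\|\le C\sqrt L\,\epsilon+Cu\,\omega(s,\sigma).
\]
\item[(ii)] Let $B=N_s\cdots N_{s+\ell L_0-1}$, let $W$ be a word of length at most $\ell$, and let $|\ln(\sigma/\sigma')|\le1/z$. Then
\[
\big\|P_{s,\sigma}(WB\in\cdot\,)-P_{s,\sigma'}(B\in\cdot\,)\big\|\le C\ell^2z^{-1/4}+C\ell z\,\omega(s,\sigma).
\]
\end{itemize}
\end{lem}

\begin{proof}
(i) Fix $t\in[s,s+L)$. Modify the process at time $t$ only, by putting $N_t=uN^*$, where $N^*$ has the conditional law
$Q_{\sigma_t/u}$. By Lemmas~\ref{A.step}(ii) and~\ref{A.state}(i), the law of the modified path differs in norm from
$u\,P_{s,\sigma}(\,\cdot\,\cap\{u\mid N_t\})$ by at most $CuE_{s,\sigma}\sigma_t^{-1}\le Cu\,\omega(s,\sigma)$.

Now compare the modified processes for $(\sigma,u)$ and $(\sigma',u')$. Along a common value of the vector
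$(N_s,\ldots,N_{t-1},N^*,N_{t+1},\ldots,N_{s+L-1})$, the logarithms of the scales of the conditional laws differ by at most
$2\epsilon$ in each step. By Lemma~\ref{A.step}(i), the two laws of this vector differ by at most $C\sqrt L\epsilon$.
The product of its entries is the product of the counts divided by $u$ or $u'$, respectively.
Averaging over $t$ proves both claims.

(ii) For $u\in[z,2z]$ and $L=L_0$, split $Z_u$ into a martingale and its compensator. Lemma~\ref{A.step}(ii) and~(iii) give
\[
\big\|\nu^{u,L_0}_{s,\sigma}-P_{s,\sigma}(N_s\cdots N_{s+L_0-1}/u\in\cdot\,)\big\|
\le E_{s,\sigma}\Big|\frac{uZ_u}{L_0}-1\Big|\le C\sqrt{u/L_0}+Cu\,\omega(s,\sigma).
\]
Let $u'/u$ be a letter or let $u'=u=z$, and suppose that the two log-scales differ by at most~$\ell/z$.
By the last display and (i), we can couple the products of the next $L_0$ counts so that the second is $u'/u$ times the first.
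The probability of failure is at most $C\ell z^{-1/4}+Cz\,\omega(s,\sigma)$. On success, the difference of the log-scales changes
by at most $1/z$. We repeat this $\ell$ times, using the letters of $W$ and then trivial ratios. By Lemma~\ref{A.state}(i)
the probabilities of failure add up to the stated bound.
\end{proof}

Next we feed all copies with the same innovations at the times $k+1,\ldots,k+\ell$. Put $k'=k+\ell+1$ and $A_j'=\Pi^{(j)}_{k'}$.
The differences of the processes $\xi^\circ$ contract by the factor $\phi^\ell$ during this period. Hence
Lemma~\ref{A.state}(ii) and \eqref{prod} give
\begin{equation}
\label{sync}
\max_j\big|\ln(A_j'/A_0')\big|=O_P(k^{-1/2})=o_P(1/z).
\end{equation}
We now split the integers $A_j'$ into factors of matching size.

\begin{lem}
\label{L.array}
With probability tending to one there are a number $A_*>0$ and an array $(u_{ij})_{1\le i\le M,\,0\le j\le J}$ of positive
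integers, whose rows are classified as main or auxiliary, with the following properties.
\begin{itemize}
\item[(a)] $A_j'=A_*\prod_iu_{ij}$ and $|\ln(u_{ij}/u_{i0})|\le1/z$ for all $i,j$.
\item[(b)] There are at most $k+1$ main rows. Their entries are pairwise distinct primes in $(k^{\theta-\kappa},k^{\theta+\kappa}]$,
and $\sum_{i\text{ main}}u_{i0}\le(1+o(1))D_k$.
\item[(c)] If $\chi(u)$ is the number of entries of auxiliary rows which are equal to~$u$, then
$\sum_uu\,\chi(u)^2\le k^{\theta+1}z^{-50}$.
\end{itemize}
\end{lem}

\begin{proof}
Sort the markers of the counts $N_t^{(j)}$, $t\le k$, into the intervals $[e^{h/z},e^{(h+1)/z})$, $h\in\N$.
Only $O(z\ln k)$ intervals are relevant. In each of them, discard as few markers as possible so that all copies are left with the
same number. By Lemma~\ref{A.state}(iii) this removes $O_P(z\sqrt k\ln k)$ markers. Arrange the others in rows, each of which contains one
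marker of every copy, all from the same interval. Finally, delete the rows which contain a prime $q$ with $V_q\ge2$.
The entries of these rows sum to at most $C\Delta$. The remaining rows are the main rows, and (b) follows from Lemma~\ref{L.mark}.

Let $\widetilde A_j=A_j'/\prod_{i\text{ main}}u_{ij}$. Write $\widetilde A_0\cdots\widetilde A_J=F_1F_2$, where $F_2$ is the product of all
counts at the times $k+1,\ldots,k+\ell$. By Lemma~\ref{L.mark},
\begin{align*}
\sum_qq\,v_q(F_1)^2&\le S(F_1)+\Delta=O_P\big(k^{\theta+1-\kappa(r-1)}+k^{\theta+\kappa+1/2}z\ln k+k^2\ln k\big),\\
\sum_qq\,v_q(F_2)^2&\le S(F_2)\log_2F_2=O_P\big(k^\theta\ell^2\ln k\big).
\end{align*}
The choice of $\kappa$ and $\gamma$ gives $k^2=O(k^{\theta+1}z^{-400})$ and
\begin{equation}
\label{left}
\sum_qq\,v_q(F_1F_2)^2=O_P\big(k^{\theta+1}z^{-90}\big).
\end{equation}
We may assume that all counts involved are at most $k^{\theta+2}$. Then $F_1F_2$ has $M_1=O(k\ln k)$ prime factors, counted with multiplicity.

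Call an integer \emph{smooth} if it has no prime factor above $2z$. Go through the prime factors $q>2z$ of
$\widetilde A_0,\ldots,\widetilde A_J$ one at a time, with multiplicity. For a factor $q$ of $\widetilde A_j$, choose among the smooth integers in
$[q,q(1+1/z)]$ an integer $d$ which has been chosen least often so far. Add an auxiliary row with $q$ in column $j$ and $d$ in all other columns.
By Lemma~\ref{A.arith}(ii), each $d$ is chosen at most $1+2M_1z^3/d$ times. Hence the sum in (c), computed for these rows alone, is at most
\[
\sum_qq\,v_q(F_1F_2)^2+J^2\sum_{\text{rows}}(d+2M_1z^3)\le C\sum_qq\,v_q(F_1F_2)^2+CM_1^2z^3 .
\]

After division by the entries of column $j$ defined so far, $A_j'$ becomes a ratio of smooth integers with $O(k\ln^2k)$ prime factors.
Every ratio of two integers in $[z,2z]$ is a word of length at most~$z$. This applies to $2=2z/z$. For a prime $q\le2z$ it also applies to
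$2^hq/z$ with a suitable $h\in[0,\log_2z]$. Since $z$ is a power of two, $q$ is a word of length $O(z\ln z)$. The remaining ratio is
therefore a word of length $O(kz^2)$. For each of its letters $u'/u$, add an auxiliary row with $u'$ in column~$j$ and $u$ elsewhere,
and absorb the common factor $u$ into $A_*$. After this has been done for every~$j$, (a) holds. The sum in (c), computed for these last rows alone, is
$O(k^2z^5)$. Together with \eqref{left} this proves~(c).
\end{proof}

Suppose that such an array exists and that the left-hand side of \eqref{sync} is at most $1/z$.
The Steinitz lemma, in the form of \citet{GS80}, states that vectors of norm at most one in a $J$-dimensional normed space which sum to zero
can be ordered so that all partial sums have norm at most~$J$. We apply it, with the maximum norm, to the vectors
$z(\ln(u_{ij}/u_{i0}))_{1\le j\le J}$ and the negative of their sum. Thus we can order the rows so that all sums
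$\sum_{h\le i}\ln(u_{hj}/u_{h0})$ are at most $(J+1)/z$ in absolute value. By Lemma~\ref{A.arith}(i) there are words $W_{ij}$ of length at most
$\ell/2$, with $W_{0j}=W_{i0}=1$, such that
\[
\Big|\ln W_{ij}-\sum_{h\le i}\ln(u_{hj}/u_{h0})\Big|\le\delta .
\]
The numbers $R_{ij}=u_{ij}W_{i-1,j}/W_{ij}$ then satisfy
\begin{equation}
\label{R}
\big|\ln(R_{ij}/R_{i0})\big|\le2\delta,\qquad\frac{A_j'}{W_{Mj}}=A_*\prod_iR_{ij},\qquad\Big|\ln\frac{A_j'}{W_{Mj}A_0'}\Big|\le\delta .
\end{equation}
Replacing one entry of a row of $(R_{ij})$ by another has almost no effect on the scale. The next lemma shows that the process makes such
choices at random, and how often it does so. Put $w_i=1$ for main rows and $w_i=z^{-3}/\max_j\chi(u_{ij})$ for auxiliary rows.
By (a), (b) and (c),
\begin{equation}
\label{cost}
\sum_{i\text{ auxiliary}}\frac{u_{i0}}{w_i}\le3z^3\sum_uu\,\chi(u)^2\le\frac nz,\qquad
\max_i\frac{u_{i0}}{w_i}\le\frac nz,\qquad\frac1n\sum_i\frac{u_{i0}}{w_i}\le\lambda+o(1).
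\end{equation}
In particular, all $u_{ij}$ are at most $n$ and $M\le k+1+n$.
We call a pair $(s,\sigma)$ \emph{good} if $n/z\le s\le k+n$ and $1/z\le\sigma/x_s\le n^2$.

\begin{lem}
\label{L.dice}
Let $(s,\sigma)$ be good, and let $B$ be the product of the $L_1+\ell L_0$ counts from time $s$ on. Then there are measures
$\mu_1,\ldots,\mu_M$ on the positive rationals $\Q_+$ such that
\[
\sum_{i=1}^M\sum_{j=0}^J\mu_i(\{y/R_{ij}\})\le P_{s,\sigma}(B=y)\quad\forall y\in\Q_+,\qquad
\mu_i(\Q_+)\ge(1-o(1))\frac{w_iL_1}{u_{i0}} .
\]
The term $o(1)$ is uniform in $i$, $s$, $\sigma$ and the array.
\end{lem}

\begin{proof}
For a good pair, $\omega(s,\sigma)\le2z(z/n)^\theta$. Since $\gamma\le(\theta-1)/400$, it follows that
\begin{equation}
\label{om}
\ell zn\,\omega(s,\sigma)=o(1).
\end{equation}
Write $B=B_1B_2$, where $B_1$ is the product of the first $L_1$ counts, and let $Z_u$ refer to these counts. Put
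\[
\bar\nu_{ij}=\frac{u_{ij}}{L_1}\,E_{s,\sigma}\big[Z_{u_{ij}}\1(B/R_{ij}\in\cdot\,)\big].
\]
The scale at time $s+L_1$ equals $\sigma[B_1]$, where $\sigma[y]$ is a constant multiple of $y^b$. With the word $W=W_{i-1,j}/W_{ij}$ we have
\[
\bar\nu_{ij}=\sum_y\nu_{s,\sigma}^{u_{ij},L_1}(\{y\})\;P_{s+L_1,\sigma[yu_{ij}]}\big(yB_2/W\in\cdot\,\big).
\]
By Lemma~\ref{L.exch}(i), replacing $u_{ij}$ by $u_{i0}$ in the first factor causes an error of at most $Cz^{-1/8}+Cn\,\omega(s,\sigma)$.
We then use Lemma~\ref{L.exch}(ii) to replace the second factor by $P_{s+L_1,\sigma[yu_{i0}]}(yB_2\in\cdot\,)$. Since $u_{i0}Z_{u_{i0}}/L_1\le n$,
the error of this step is at most
\[
C\ell^2z^{-1/4}+C\ell zn\,E_{s,\sigma}\,\omega(s+L_1,\sigma_{s+L_1})\le C\ell^2z^{-1/4}+C\ell zn\,\omega(s,\sigma).
\]
In view of \eqref{om} we obtain
\begin{equation}
\label{nubar}
\|\bar\nu_{ij}-\bar\nu_{i0}\|=o(1),\qquad\bar\nu_{i0}(\Q_+)=1+o(1).
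\end{equation}

It remains to share the probability mass among the entries of the array. Let $Z$ be the sum of $Z_q$ over all entries $q$ of main rows.
Let $\Omega_0$ be the event that the first $L_1$ counts are at most $n^{\theta+5}$. Define
\[
g_{ij}=\begin{cases}(1-1/z)\,Z_{u_{ij}}\,\1(Z=1)&\text{if row $i$ is main,}\\
w_i\,Z_{u_{ij}}\,\1(\Omega_0)&\text{if row $i$ is auxiliary.}\end{cases}
\]
The $g_{ij}$ of the main rows sum to at most $1-1/z$. Those of the auxiliary rows sum to at most
$z^{-3}\sum_t\tau(N_t)\1(\Omega_0)\le z^{-3}L_1k^{o(1)}\le1/z$. Hence $\sum_{i,j}g_{ij}\le1$.

The indicators remove little mass. If $u$ and $q$ are primes and $(t,u)\ne(t',q)$, then
$P_{s,\sigma}(u\mid N_t,\ q\mid N_{t'})\le C/(uq)$ by Lemma~\ref{A.step}(iii). For an entry $u$ of a main row this gives
\[
E_{s,\sigma}\big[Z_u\1(Z\ge2)\big]\le E_{s,\sigma}\big[Z_u(Z-1)\big]\le C\,\frac{L_1^2}{u}\,k^{1-\theta+\kappa}=o(L_1/u).
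\]
By Lemma~\ref{A.state}(i) the counts under consideration have mean at most $Cn^{\theta+2}$. Hence
$E_{s,\sigma}[Z_u\1(\Omega_0^c)]\le CL_1^2n^{-3}=o(L_1/u)$ for all $u\le n$.
Together with \eqref{nubar}, this shows that the measures $\mu_{ij}=E_{s,\sigma}[g_{ij}\1(B/R_{ij}\in\cdot\,)]$ satisfy
\[
\Big\|\mu_{ij}-\frac{w_iL_1}{u_{i0}}\,\bar\nu_{i0}\Big\|=o\Big(\frac{w_iL_1}{u_{i0}}\Big).
\]
Since $J$ is fixed, $\mu_i=\min_j\mu_{ij}$ has both required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
By Lemma~\ref{L.low}, only the upper bound in \eqref{goal} remains. Let $\cK_s(A)$ be the law of $\Pi_{k+n}$ given $\Pi_s=A$.

\emph{Step 1: aligning the scales.}
We continue the copies from time $k'$ to time $k''=k'+\ell L_0$ and put $A_j''=\Pi^{(j)}_{k''}$. Let $B^{(j)}=A_j''/A_j'$.
If the words $W_{ij}$ are defined, we couple each $B^{(j)}$ maximally with $B^{(0)}/W_{Mj}$, conditionally on the past of all copies.
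Otherwise we continue independently. Since $E\omega(k',\sigma_{k'})\le Ck^{-\theta}$, Lemma~\ref{L.exch}(ii) and \eqref{R} show that,
with probability tending to one,
\begin{equation}
\label{aligned}
A_j''=A_*B^{(0)}\prod_iR_{ij}\quad\text{and}\quad\big|\ln(A_j''/A_0'')\big|\le\delta\qquad\text{for all }j.
\end{equation}
Each copy has followed its own transition law, so that $\cK_{k+1}(A_j)=E[\cK_{k''}(A_j'')\mid A_0,\ldots,A_J]$.
The $A_j$ are independent and identically distributed. Lemma~\ref{L.red} and two applications of Jensen's inequality therefore give
\begin{equation}
\label{jensen}
2\beta^X(k,n)\le E\Big\|\cK_{k+1}(A_0)-\frac1J\sum_{j=1}^J\cK_{k+1}(A_j)\Big\|
\le E\Big\|\cK_{k''}(A_0'')-\frac1J\sum_{j=1}^J\cK_{k''}(A_j'')\Big\| .
\end{equation}

\emph{Step 2: an auxiliary process.}
We condition on the construction so far and assume \eqref{aligned}. Divide the times $k'',\ldots,k+n-1$ into consecutive pieces. The first piece
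ends at time $\lceil n/z\rceil$. It is followed by as many \emph{blocks} of length $L_1+\ell L_0$ as possible, and then by a remainder.
There are $(1-o(1))n/L_1$ blocks.

The auxiliary process starts with the scale of copy~$0$. On a piece which begins at time $s$ with scale $\widehat\sigma$, it generates a label and
a product as follows. Let $\mu$ be the law of the product of the counts of this piece under $P_{s,\widehat\sigma}$. If the piece is a block and
$(s,\widehat\sigma)$ is good, take $\mu_1,\ldots,\mu_M$ from Lemma~\ref{L.dice}. Otherwise let all $\mu_i$ be zero.
\begin{itemize}
\item For $i\ge1$, the label $(i,y)$ has probability $(J+1)\mu_i(\{y\})$. In this case we roll a fair die with faces $0,\ldots,J$.
If it shows $h$, the product is $yR_{ih}$. The scale is updated as if the product were $yR_{i0}$.
\item The label $(0,y)$ has probability $\mu(\{y\})-\sum_{i,j}\mu_i(\{y/R_{ij}\})$. In this case the product is~$y$, and it is used to update the scale.
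\end{itemize}
Given the past, the product of each piece has the law $\mu$. The sequence of labels does not depend on the outcomes of the dice.

Let $\widehat\Pi$ be the product over all pieces. We couple the auxiliary process, piece by piece, with the true process started from
$\Pi_{k''}=A_j''$. As long as the products agree, the log-scales differ by at most $(2n+1)\delta$, by \eqref{R} and \eqref{aligned}.
Along common counts the ratio of two scales stays constant. Hence Lemma~\ref{A.step}(i) bounds the probability of failure on each piece by
$Cn^{3/2}\delta$, and
\begin{equation}
\label{approx}
\big\|\cK_{k''}(A_j'')-\cL(A_j''\widehat\Pi)\big\|\le Cn^{5/2}\delta=o(1),\qquad j=0,\ldots,J,
\end{equation}
where $\cL$ denotes the conditional law.

\emph{Step 3: counting the dice.}
In this step probabilities are unconditional. By Lemma~\ref{A.state}(i) with a large~$m$, copy $0$ satisfies $2/z\le\sigma_t/x_t\le n^2/2$
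for all $t\le k+n$ with probability tending to one. By the coupling in Step~2, all blocks of the auxiliary process then start from good pairs,
again with probability tending to one.

Let $K_i$ be the number of labels with first component~$i$. A block which starts from a good pair produces such a label with conditional probability
at least $(1-o(1))(J+1)w_iL_1/u_{i0}$. By \eqref{cost} we have $w_in/u_{i0}\ge z$ and $M=O(n)$. Comparison with a binomial variable and Chernoff's
inequality show that, with probability tending to one,
\[
K_i\ge(1-o(1))(J+1)\,w_in/u_{i0}\qquad\text{for all }i=1,\ldots,M.
\]
By \eqref{cost} this implies
\begin{equation}
\label{K}
\min_{i\ge1}K_i\ge z,\qquad\sum_{i=1}^M\frac{J}{K_i+1}\le\lambda .
\end{equation}

\emph{Step 4: conclusion.}
Let $\mathbf U_i=(U_{i0},\ldots,U_{iJ})$ count the outcomes of the $K_i$ dice of row~$i$. Given the labels, these are independent multinomial vectors.
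Let $\widehat y$ be the product of the second components of all labels. By \eqref{aligned},
\[
A_j''\widehat\Pi=A_*B^{(0)}\,\widehat y\,\prod_{i=1}^M\prod_{h=0}^JR_{ih}^{\,U_{ih}+\1(h=j)} .
\]
Thus, given the labels, $A_j''\widehat\Pi$ is a function of $(\mathbf U_i+\mathbf e_j)_{i\le M}$, where $\mathbf e_j$ is the $j$th unit vector, and this
function does not depend on~$j$. Neither applying a function nor averaging over the labels increases the total variation distance. From
\eqref{jensen}, \eqref{approx}, \eqref{K} and Lemma~\ref{A.mult} we obtain
\[
\limsup_{k\to\infty}\beta^X(k,n)\le\Psi(\lambda)+\sqrt{e^\lambda/J}.
\]
Since $J$ was arbitrary, \eqref{goal} follows.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proofs of Propositions~\ref{P1} and~\ref{P2}}
\label{S5}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

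\begin{proof}[Proof of Proposition~\ref{P1}]
(i) The claim about $\beta^X$ is immediate from Theorem~\ref{T1}. By Lemma~\ref{A.step}(ii) and~(iii), the conditional probability that
$2^h\mid N_t$ differs from $2^{-h}$ by at most $C\min\{\sigma_t^{-1},2^{-h}\}\le C\sigma_t^{-1/2}2^{-h/2}$.
Hence, given the past, $v_2(N_t)$ has mean $1+O(\sigma_t^{-1/2})$, variance $2+O(\sigma_t^{-1/2})$ and a bounded third moment.
Since $\sum_{t\le k}E\sigma_t^{-1/2}=o(\sqrt k)$, the martingale central limit theorem gives
$(v_2(\Pi_k)-k)/\sqrt k\dto\mathcal N(0,2)$. For fixed $n$, the events
\[
\{v_2(\Pi_{k+1})>k\}\subseteq\{v_2(\Pi_{k+n})>k\}
\]
therefore both have probability tending to $1/2$. The first is determined by $X_0,\ldots,X_k$. By Lemma~\ref{L.red}, the second is almost surely
determined by $(X_t)_{t\ge k+n}$. Thus $\alpha^X(k,n)\to1/4$ as $k\to\infty$.

(ii) For $m\ge k$ and $n>m-k$ we have $\beta^X(k,n)\le\beta^X(m,n-m+k)$. Let first $n\to\infty$ and then $m\to\infty$, and apply Theorem~\ref{T1}.
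It follows that every tail event is independent of $X_0,\ldots,X_k$ for all~$k$, and hence trivial.

(iii) We may assume that $H\ge3(\theta+1)$. We use the notation of Section~\ref{S4} with $J=1$ and $\gamma\le\varepsilon/2$, so that
$k''\le k+k^\varepsilon$. By \eqref{aligned}, the log-scales of the two copies at time $k''$ differ by at most $\delta$ with probability tending
to one. On this event, by Lemma~\ref{A.step}(i), the conditional laws of their counts at the times in $[k'',k^H]$ differ by at most
$Ck^{H/2}\delta\to0$. Jensen's inequality, used as in \eqref{jensen}, yields the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P2}]
Let $\bar\xi_t=\xi_t-E\xi_t$. Then $\ln N_t-E\ln N_t=(\bar\xi_{t+1}-\bar\xi_t)/b$, and summation by parts gives
\[
b\sum_{t=1}^n\ln(t)\,(\ln N_t-E\ln N_t)=\ln(n)\,\bar\xi_{n+1}-\sum_{t=2}^n\ln\Big(\frac t{t-1}\Big)\bar\xi_t .
\]
By Lemma~\ref{A.state}(ii), replacing $\xi_t$ by $\xi_t^\circ$ changes the last sum by $O(\sum_tt^{-3/2})$ in $L^1$. After this replacement the sum has
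variance $O(\sum_tt^{-2})$. It is therefore $O_P(1)$. Since $\sum_{t\le n}(\ln t)^2\sim n(\ln n)^2$ and
$\bar\xi_{n+1}\dto\xi_\infty-E\xi_\infty$, the claim follows.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Some auxiliary results}
\label{S6}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Condition (A2) implies that $p(y)=-\int_y^\infty p'(w)\,dw$. In particular $p$ is bounded, so that $EY^{-1/2}$ and $E(\ln Y)^2$ are finite.
By the Cauchy--Schwarz inequality, $\int_0^\infty(1+w^2)|p'(w)|\,dw<\infty$.

\begin{lem}
\label{A.step}
Let $N$ have the law $Q_\sigma$, where $\sigma>0$, and let $u\in\N$.
\begin{itemize}
\item[(i)] Consider two laws on $\N^L$. Suppose that, given any common values of the preceding coordinates, each coordinate has conditional laws
$Q_\varsigma$ and $Q_{\varsigma'}$ with $|\ln(\varsigma/\varsigma')|\le\epsilon$. Then the two laws differ in norm by at most $C\sqrt L\,\epsilon$.
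\item[(ii)] $\sum_{j\ge1}|u\,Q_\sigma(\{uj\})-Q_{\sigma/u}(\{j\})|\le Cu/\sigma$. In particular, $|P(u\mid N)-1/u|\le C/\sigma$.
\item[(iii)] $P(u\mid N)\le C/u$.
\item[(iv)] The function $g(\sigma)=ES(N)$ satisfies $g(\sigma)\le C(1+\sigma/\ln(2+\sigma))$, and
$g(\sigma)\sim(\pi^2/6)\,EY\,\sigma/\ln\sigma$ as $\sigma\to\infty$.
\end{itemize}
\end{lem}

\begin{proof}
(i) By (A2), the density $\widetilde p$ of $\ln Y$ has finite Fisher information $I$. Hence
$\int(\sqrt{\widetilde p(x+d)}-\sqrt{\widetilde p(x)})^2\,dx\le Id^2/4$. Rounding does not decrease the Hellinger affinity, so the affinity
of $Q_\varsigma$ and $Q_{\varsigma'}$ is at least $1-I\epsilon^2/8$. Summing out the coordinates from last to first, we see that the affinity
$\varrho$ of the two joint laws is at least $1-LI\epsilon^2/8$. The norm of their difference is at most $\sqrt{8(1-\varrho)}$.

(ii) The two terms equal $u/\sigma$ times the average of $p$ over $[(uj-1)/\sigma,uj/\sigma]$ and over $[u(j-1)/\sigma,uj/\sigma]$, respectively.
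These averages differ by at most the integral of $|p'|$ over the second interval. Now sum over~$j$.

For the remaining parts we use that, for $F\colon\N\to[0,\infty)$ of at most linear growth, Fubini's theorem gives
\begin{equation}
\label{mix}
EF(N)=-\frac1\sigma\int_0^\infty G(\sigma w)\,p'(w)\,dw,\qquad G(x)=\int_0^xF(\lfloor y\rfloor+1)\,dy .
\end{equation}

(iii) For $F(j)=\1(u\mid j)$ we have $G(x)\le x/u$.

(iv) For $F=S$, \eqref{AE} shows that $G(\sigma w)\ln(\sigma)/\sigma^2\to\pi^2w^2/12$ and that this expression is at most $C(1+w^2)$ for $\sigma\ge2$.
Since $-\int w^2p'(w)\,dw=2EY$, dominated convergence in \eqref{mix} gives the asymptotic relation. For bounded $\sigma$ use $g(\sigma)\le\sigma EY+1$.
\end{proof}

\begin{lem}
\label{A.state}
\begin{itemize}
\item[(i)] For $t\ge s\ge0$, $\sigma>0$ and $m\ge1$,
\[
\big(E_{s,\sigma}(\sigma_t/x_t)^r\big)^{1/r}\le C(1+\sigma/x_s),\qquad
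\big(E_{s,\sigma}(x_t/\sigma_t)^m\big)^{1/m}\le C_m(1+x_s/\sigma).
\]
In particular, $E_{s,\sigma}\,\omega(t,\sigma_t)\le C\omega(s,\sigma)$.
\item[(ii)] $E|\xi_t-\xi_t^\circ|\le C(t+1)^{-1/2}$. Moreover, $\xi_t\dto\xi_\infty=b\sum_{j\ge0}\phi^j\ln Y_j$ and
$EX_t/t^\theta\to EY\,Ee^{\xi_\infty}=m_\infty$.
\item[(iii)] For every $F\colon\N\to[0,1]$ and $k\ge1$, $E\big|\sum_{t\le k}(F(N_t)-EF(N_t))\big|\le C\sqrt k$, where $C$ does not depend on~$F$.
\end{itemize}
\end{lem}

\begin{proof}
Put $\rho_t=\ln(N_t/(\sigma_tY_t))$ and $d_t=\ln(x_{t+1}/x_t)$. Then
\begin{equation}
\label{rec}
\xi_{t+1}=\phi\,\xi_t+b\ln Y_t+b\rho_t-d_t,\qquad0\le\rho_t\le(\sigma_tY_t)^{-1/2},\quad0\le d_t\le\frac{\theta}{t+1},
\end{equation}
where we used $\ln(1+y)\le\sqrt y$.

(i) Since $b<0\le\phi$, we have $\xi_t\le\phi^{t-s}\xi_s+b\sum_{j<t-s}\phi^j\ln Y_{t-1-j}$. Jensen's inequality gives
$EY^{rb\phi^j}\le(EY^{rb})^{\phi^j}$, and the first bound follows. Since $N_t\le\sigma_tY_t+1$ and $|b|\le1$,
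\[
e^{-\xi_{t+1}}=e^{d_t-\xi_t}(N_t/x_t)^{|b|}\le2^\theta\big(e^{-\phi\xi_t}Y_t^{|b|}+x_t^{-|b|}e^{-\xi_t}\big).
\]
The $L^m$-norms $y_t$ of $e^{-\xi_t}$ thus satisfy $y_{t+1}\le C_my_t^\phi+2^\theta x_t^{-|b|}y_t$. As $\phi<1$, we obtain
$y_{t+1}\le C_m'(1+y_t)$ for all $t$, and $y_{t+1}\le C_m'+y_t/2$ for all $t$ beyond a fixed time. This proves the second bound.

(ii) By (i), $E\rho_t\le Cx_t^{-1/2}\le C(t+1)^{-1/2}$, and the first claim follows by iterating \eqref{rec}.
It implies the convergence in distribution. The means converge by the uniform integrability established in~(i).

(iii) Let $f(x)=\sum_jF(j)\,Q_{e^x}(\{j\})$. The martingale $\sum_{t\le k}(F(N_t)-f(\ln x_t+\xi_t))$ has variance at most $k+1$.
By Lemma~\ref{A.step}(i), $f$ is Lipschitz continuous with a constant which does not depend on~$F$. By (ii), replacing $\xi_t$ by
$\xi_t^\circ$ causes an error $O(\sqrt k)$ in $L^1$. The sum $\sum_{t\le k}f(\ln x_t+\xi_t^\circ)$ is Lipschitz continuous in each of the independent
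variables $\ln Y_0,\ldots,\ln Y_{k-1}$, with a bounded constant. Its variance is $O(k)$ by the Efron--Stein inequality.
\end{proof}

\begin{lem}
\label{A.arith}
With the notation of Section~\ref{S4}, the following statements hold for large $k$.
\begin{itemize}
\item[(i)] If $|y|\le(J+1)/z$, then there is a word $W$ of length at most $C\ln k$ with $|\ln W-y|\le\delta$.
\item[(ii)] If $2z\le y\le k^{\theta+2}$, then $[y,y(1+1/z)]$ contains at least $\max\{1,y/z^3\}$ integers without a prime factor above $2z$.
\end{itemize}
\end{lem}

\begin{proof}
(i) Let $h=\lceil H/\gamma\rceil$ and $\varphi(x)=\ln(1+1/x)$. Then $|\varphi^{(h)}(x)|\asymp z^{-h-1}$ on $[z,2z]$.
For each power of two $d$ with $1\le d\le z/(h+1)$, the mean value theorem for finite differences gives
\[
y_d:=\Big|\sum_{i=0}^h(-1)^i\binom hi\varphi(z+id)\Big|\asymp d^hz^{-h-1}.
\]
Each $y_d$ is the logarithm of a word of length $2^h$. For the largest $d$ we have $y_d\asymp1/z$. Moreover $y_{2d}/y_d$ is bounded, and $y_1\le\delta$.
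Expand $|y|$ greedily in the $y_d$, starting with the largest~$d$. Each of these $O(\ln k)$ numbers is used a bounded number of times, and the
remainder is smaller than~$y_1$.

(ii) Let $h=\lfloor\log_z(y/z)\rfloor$, which is bounded. Given $(m_1,\ldots,m_h)\in\{1,\ldots,z\}^h$, choose $i\ge0$ such that
$d'=2^im_1\cdots m_h\in(y/(2z),y/z]$. Then $d=d'\lceil y/d'\rceil$ lies in $[y,y(1+1/z)]$ and has no prime factor above $2z$.
There are $z^h\ge\max\{1,y/z^2\}$ tuples. Each $d$ arises from at most $\tau(d)^h\le z$ of them.
\end{proof}

\begin{lem}
\label{A.mult}
Fix $J\ge1$ and $\lambda>0$. Let $\mathbf U_1,\ldots,\mathbf U_M$ be independent multinomial vectors with $K_1,\ldots,K_M$ trials and equally likely
outcomes $0,\ldots,J$. Suppose that $\sum_iJ/(K_i+1)\le\lambda$, and let $\cL_j$ be the law of $(\mathbf U_i+\mathbf e_j)_{i\le M}$. Then
\[
\frac12\Big\|\cL_0-\frac1J\sum_{j=1}^J\cL_j\Big\|\le\Psi(\lambda)+\sqrt{e^\lambda/J}+o(1)
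\]
as $\min_iK_i\to\infty$, uniformly in $M$ and $K_1,\ldots,K_M$.
\end{lem}

\begin{proof}
Let $\mathbf U_1',\ldots,\mathbf U_M'$ be independent multinomial vectors with $K_i+1$ trials. With respect to their joint law, $\cL_j$ has the density
\[
\Lambda_j=\prod_i(1+\zeta_{ij}),\qquad\zeta_{ij}=\frac{(J+1)U'_{ij}}{K_i+1}-1 .
\]
We have $E\zeta_{ij}=0$, $E\zeta_{ij}^2=J/(K_i+1)$, and $E\zeta_{ij}\zeta_{ih}=-1/(K_i+1)$ for $h\ne j$.
Hence $E\Lambda_j^2\le e^\lambda$ and $E\Lambda_j\Lambda_h\le1$, which gives $E|J^{-1}\sum_{j=1}^J\Lambda_j-1|\le\sqrt{e^\lambda/J}$.

It remains to bound $\frac12E|\Lambda_0-1|=E(1-\Lambda_0)^+$. Every sequence of configurations with $\min_iK_i\to\infty$ has a subsequence along which
$\sum_iE\zeta_{i0}^2\to\lambda'\in[0,\lambda]$. Moreover, $\sum_iE\zeta_{i0}^4\le C\sum_i(K_i+1)^{-2}\to0$. Along the subsequence we therefore have
$\sum_i\zeta_{i0}\dto\mathcal N(0,\lambda')$, while $\sum_i\zeta_{i0}^2\to\lambda'$ and $\max_i|\zeta_{i0}|\to0$ in probability.
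It follows that $\ln\Lambda_0\dto\mathcal N(-\lambda'/2,\lambda')$, and so $E(1-\Lambda_0)^+\to\Psi(\lambda')\le\Psi(\lambda)$.
\end{proof}

\end{document}
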